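\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Qb}{\bar{\mathcal{Q}}}
\newcommand{\Rb}{\bar{\mathcal{R}}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\Oeps}{\mathcal{O}(\varepsilon)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\IO}{\mathtt{IO}}

\title{A short proof of the bound on the loss of orthogonality in
one-synchronization block classical Gram--Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carson, Lund, Ma, and Oktay showed that \texttt{BCGSI+A-1S}, a
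reorthogonalized block Gram--Schmidt method with one synchronization per
block, factors a matrix $\X$ with relative residual $\Oeps$ and loss of
orthogonality $\Oeps\kappa^2(\X)$, where $\varepsilon$ is the unit roundoff.
The assumptions are that $\Oeps\kappa^3(\X)\le\frac12$ and that the routine
used for the first block obeys bounds of the same form. We give a short,
self-contained proof of this theorem in the standard model of floating-point
arithmetic. It consists of one lemma for each Gram--Schmidt pass and a scalar
induction, and it keeps the dependence on the number of blocks explicit.

When each block is a single column, the same proof gives loss of
orthogonality $\Oeps$ under the weaker condition $\Oeps\kappa(\X)\le\frac12$.
\end{abstract}

\noindent\textbf{Keywords:} block Gram--Schmidt, reorthogonalization,
low synchronization, rounding errors

\smallskip
\noindent\textbf{Mathematics subject classification:} 65F25, 65G50, 65Y05

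\smallskip
\noindent\textbf{Novelty statement:} The bounds are due to Carson, Lund, Ma,
and Oktay. The contribution is a direct proof, in which the second pass acts
on the orthogonality error by a single congruence, up to local rounding
errors.

\section{Introduction}

On a distributed machine, each batch of inner products costs a global
reduction, or \emph{sync point}, and these reductions can dominate the running
time of an orthogonalization. This has led to reorthogonalized Gram--Schmidt
methods with only one sync point per column \cite{Bie22,Swi21} or per block
\cite{Yam20}. They omit one normalization and recover some inner products from
others. Both devices change the way rounding errors propagate.

Let $\X=[X_1\ \cdots\ X_p]\in\mathbb{R}^{m\times ps}$ have full column rank,
with $s$ columns in each block. A block Gram--Schmidt method factors $X_1$ by
an \emph{intraorthogonalization} routine $\IO_A$ and then extends the QR
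factorization block by block. The computed factors $\Qb$ and $\Rb$ are judged
by the \emph{loss of orthogonality} (LOO) and the relative residual,
\[
  \norm{I-\Qb^T\Qb}
  \qquad\text{and}\qquad
  \norm{\X-\Qb\Rb}/\norm{\X}.
\]

Reorthogonalized classical Gram--Schmidt is analyzed in \cite{DGKS76,GLRE05}
for columns and in \cite{BS13} for blocks. Carson, Lund, Ma, and Oktay
\cite{CLMO} treat the one-sync method \texttt{BCGSI+A-1S}. Their main result
\cite[Theorem~5]{CLMO} gives a relative residual $\Oeps$ and a LOO
$\Oeps\kappa^2(\X)$, provided that $\Oeps\kappa^3(\X)\le\frac12$ and that
$\IO_A$ obeys bounds of the same form. The proof compares each computed block
with the result of two exact projection steps, and it passes through a
three-sync and a two-sync method. It draws on nine lemmas (Lemmas~1--4
and~8--12 there), the last of which has an induction of its own. We know of no
other proof. Carson and Ma \cite{CM} quote the theorem and analyze a different
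one-sync method.

We prove the theorem directly, with two lemmas. The first pass has only to
deliver a block $V$ whose inner products with the current basis are small
relative to $\smin(V)$. The second pass is then analyzed with the computed $V$
as exact data. Its local errors depend on $\kappa(V)$ and not on how $V$ was
obtained, so errors in the recovered inner products never have to be followed
through the Cholesky factorization. One matrix identity,
\eqref{eq:congruence} below, controls at once the norm of the new block, its
internal orthogonality, and its orthogonality to the earlier blocks.

Several ingredients are borrowed. Viewing the first pass as preparation for
the second is the classical ``twice is enough'' argument; see
\cite{DGKS76,GLRE05,BS13}. The bound on $\smin(V)$ follows the proof of
\cite[Lemma~1]{CLMOpyth}. The identities \eqref{eq:identities} go back, for
vectors, at least to \cite{DGKS76}, and block forms occur in
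\cite[Lemmas~9 and~11]{CLMO}; on Pythagorean normalization see also
\cite{SBL06,CLR21}. Recovered inner products are compared with true ones in
\cite[Lemma~12]{CLMO} and \cite[Lemma~2]{CM}. Our use of a single accuracy
parameter for all kernels resembles Chen's analysis of the Lanczos algorithm
\cite{Chen26}.

Section~\ref{sec:framework} describes the method and the arithmetic, and
Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:summary}
reuses it for the single-column case and for the other reorthogonalized
methods of \cite{CLMO}. There we assume that any QR routine inside the loop
obeys its error bounds on blocks with condition number up to a constant times
$\kappa(\X)$.

Throughout, $\norm{\cdot}$ is the 2-norm, $\kappa(\cdot)$ is the corresponding
condition number, and $\kappa:=\kappa(\X)$. Bars mark computed quantities. The
first $k$ blocks of $\X$ and $\Q$ form $\X_k$ and $\Q_k$, and $\R_k$ is the
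leading $ks\times ks$ part of $\R$. As is customary, $\Oeps$ is the unit
roundoff $\varepsilon$ times a low-degree polynomial in the dimensions. This
symbol is not used in proofs. There, $O(t)$ denotes a scalar or matrix of norm
at most an \emph{absolute} constant times $t$. In particular, the constant is
independent of the iteration.

\section{A framework for the one-sync method}\label{sec:framework}

\subsection{The algorithm}

Algorithm~\ref{alg} is \cite[Algorithm~5]{CLMO}, with the same arithmetic but
with the loop arranged so that iteration $k$ completes block $k$. We set
$X_{p+1}=0$ to avoid a special last step. In exact arithmetic,
line~\ref{ln:S} yields $S_{k+1}=\Q_k^TX_{k+1}$.

\begin{algorithm}[ht]
\caption{$[\Q,\R]=\texttt{BCGSI+A-1S}(\X,\IO_A)$}\label{alg}
\begin{algorithmic}[1]
\State $[Q_1,R_{11}]=\IO_A(X_1)$, \quad $S_2=Q_1^TX_2$
\For{$k=2,\dots,p$}
  \State $V_k=X_k-\Q_{k-1}S_k$ \Comment{first pass}
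  \State $\bmat{Y_k&Z_k\\ \Omega_k&P_k}
          =\bmat{\Q_{k-1}&V_k}^T\bmat{V_k&X_{k+1}}$ \label{ln:sync}
          \Comment{sync point; second pass begins}
  \State $R_{kk}=\operatorname{chol}(\Omega_k-Y_k^TY_k)$ \label{ln:chol}
  \State $Q_k=(V_k-\Q_{k-1}Y_k)R_{kk}^{-1}$ \label{ln:Q}
  \State $S_{k+1}=\bmat{Z_k\\ R_{kk}^{-T}(P_k-Y_k^TZ_k)}$ \label{ln:S}
  \State $\R_{1:k-1,k}=S_k+Y_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Rounding errors}

We work in the standard floating-point model, without overflow or underflow.
The only rounding-error results we import are the following normwise forms of
\cite[Section~3.5 and Theorems~8.5, 10.3, and~10.7]{Hig02}. For matrices of
the sizes that occur here, they hold with $\delta$ equal to a constant
multiple of $mps\,\varepsilon$, provided that $\delta<1$.
\begin{itemize}
\item[(F1)] $\norm{\fl(AB)-AB}\le\delta\norm{A}\norm{B}$ and
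  $\norm{\fl(A\pm B)-(A\pm B)}\le\delta(\norm{A}+\norm{B})$.
\item[(F2)] If $R$ is triangular and nonsingular, then the solution of $FR=B$
  computed by substitution satisfies
  $\norm{\bar FR-B}\le\delta\norm{\bar F}\norm{R}$.
\item[(F3)] If $M$ is symmetric and $\lambda_{\min}(M)>\delta\norm{M}$, then
  its Cholesky factorization succeeds, and
  $\norm{\bar R^T\bar R-M}\le\delta\norm{M}$.
\end{itemize}
Since (F1) comes from entrywise bounds, it applies to each of the four blocks
in line~\ref{ln:sync} separately, and to symmetric matrices formed from one
triangle.

We say that an intraorthogonalization routine has \emph{exponent}
$\alpha\ge0$ on a block $G$ if its computed factors $\hat Q,\hat R$ satisfy
\begin{equation}\label{eq:IO}
  \norm{G-\hat Q\hat R}\le\delta\norm{G},
  \qquad
  \norm{I-\hat Q^T\hat Q}\le\delta\kappa^\alpha(G).
\end{equation}
Enlarging $\delta$ preserves (F1)--(F3), so one $\delta=\Oeps$ serves for all
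these bounds. They are also homogeneous. We may therefore rescale the computed
quantities after the fact, and in the lemmas and proofs we take
\[
  \norm{\X}=1,\qquad\text{so that}\qquad
  \norm{X_k}\le1\quad\text{and}\quad\smin(\X_k)\ge1/\kappa .
\]

The state after block $k$ is described by three errors and their total:
\begin{gather*}
  \omega_k=\norm{I-\Qb_k^T\Qb_k},\qquad
  \rho_k=\norm{\X_k-\Qb_k\Rb_k},\qquad
  \xi_k=\norm{\bar S_{k+1}-\Qb_k^TX_{k+1}},\\
  e_k=\omega_k+\rho_k+\xi_k+\delta .
\end{gather*}

\section{Loss of orthogonality of \texttt{BCGSI+A-1S}}\label{sec:proof}

Fix $k\ge2$, suppose that $k-1$ blocks have been completed, and abbreviate
\[
  Q=\Qb_{k-1},\qquad E=I-Q^TQ,\qquad V=\bar V_k .
\]
We always have $\norm{E}=\omega_{k-1}\le1$ below, and hence
$\norm{Q}\le\sqrt2$.

\subsection{The first pass}

\begin{lemma}\label{lem:first}
There is an absolute constant $c_1\in(0,1)$ such that, if
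$\kappa e_{k-1}\le c_1$, then $\bar S_k$ and $V$ are $O(1)$, and
\[
  V=X_k-Q\bar S_k+O(\delta),\qquad
  Q^TV=O(e_{k-1}),\qquad
  \smin(V)\ge\frac1{2\kappa}.
\]
\end{lemma}

\begin{proof}
We have $\norm{\bar S_k}\le\sqrt2+\xi_{k-1}\le3$. Thus (F1) gives the first
relation, and $V=O(1)$. Multiplying that relation by $Q^T$ gives the second:
\[
  Q^TV=(Q^TX_k-\bar S_k)+E\bar S_k+O(\delta)=O(e_{k-1}).
\]
The matrix $A=[\,Q\Rb_{k-1}\ \ X_k\,]$ is at distance $\rho_{k-1}$ from
$\X_k$, so $\smin(A)\ge1/\kappa-\rho_{k-1}>0$. In particular $\Rb_{k-1}$ is
nonsingular, and
\[
  X_k-Q\bar S_k=A\bmat{-\Rb_{k-1}^{-1}\bar S_k\\ I}.
\]
The last factor shortens no vector. Hence
$\smin(V)\ge1/\kappa-O(e_{k-1})\ge1/(2\kappa)$ if $c_1$ is small enough.
\end{proof}

\subsection{The second pass}

In the next lemma, $V$ may be any block of full column rank. It enters the
hypotheses only through the two ratios
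\[
  \tau=\frac{\norm{Q^TV}}{\smin(V)}
  \qquad\text{and}\qquad
  \mu=\frac{\norm{V}}{\smin(V)}=\kappa(V).
\]

\begin{lemma}\label{lem:second}
There is an absolute constant $c_2\in(0,1)$ such that, if $\omega_{k-1}\le1$,
$\tau\le\frac12$, and $\delta\mu^2\le c_2$, then
lines~\ref{ln:sync}--\ref{ln:S} of Algorithm~\ref{alg} do not break down, and
\begin{gather}
  \omega_k\le(1+\tau)\,\omega_{k-1}+O(\delta\mu^2),\qquad
  \xi_k=O(\delta\mu),\label{eq:second-loo}\\
  V=Q\bar Y_k+\bar Q_k\bar R_{kk}+O(\delta\norm{V}).\label{eq:second-res}
\end{gather}
\end{lemma}

\begin{proof}
By homogeneity, rescale $V$ and the quantities computed from it so that
$\smin(V)=1$ and $\norm{V}=\mu$. This does not affect $\bar Q_k$ or
$\bar S_{k+1}$. Define the exact matrices $Y=Q^TV$ and $W=V-QY$. Then
$\norm{Y}=\tau$, and $Q^TQ=I-E$ gives
\begin{equation}\label{eq:identities}
  Q^TW=EY,\qquad W^TW=V^TV-Y^TY-Y^TEY .
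\end{equation}
By (F1), $\bar Y_k=Y+O(\delta\mu)$ and $\bar Z_k=Q^TX_{k+1}+O(\delta)$, and
the inputs to the factorization and the two triangular solves are
\begin{align}
  \fl(\bar\Omega_k-\bar Y_k^T\bar Y_k)&=V^TV-Y^TY+O(\delta\mu^2),
    \label{eq:in-chol}\\
  \fl(V-Q\bar Y_k)&=W+O(\delta\mu),\label{eq:in-Q}\\
  \fl(\bar P_k-\bar Y_k^T\bar Z_k)&=W^TX_{k+1}+O(\delta\mu).\label{eq:in-S}
\end{align}

\emph{The factorization.}
The eigenvalues of $V^TV-Y^TY$ lie in $[\frac34,\mu^2]$. If $c_2$ is small
enough, (F3) therefore applies to \eqref{eq:in-chol}, and $R:=\bar R_{kk}$
satisfies
\begin{equation}\label{eq:chol}
  R^TR=V^TV-Y^TY+O(\delta\mu^2),\qquad
  \norm{R^{-1}}^2\le2,\qquad \norm{R}\le2\mu .
\end{equation}
Put $\Qt=WR^{-1}$ and $T=YR^{-1}$. By \eqref{eq:identities} and
\eqref{eq:chol}, we have $Q^T\Qt=ET$ and $\Qt^T\Qt=I-T^TET+O(\delta\mu^2)$.
That is,
\begin{equation}\label{eq:congruence}
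  I-\bmat{Q&\Qt}^T\bmat{Q&\Qt}
  =\bmat{I&-T}^TE\,\bmat{I&-T}+O(\delta\mu^2).
\end{equation}
Since $\norm{T}^2\le2\tau^2\le\tau$, the right-hand side has norm at most
$(1+\tau)\omega_{k-1}+O(\delta\mu^2)$. In particular, $\Qt=O(1)$.

\emph{The triangular solves.}
By \eqref{eq:in-Q} and \eqref{eq:in-S}, the system in line~\ref{ln:Q} and the
transposed system in line~\ref{ln:S} both have the form
$FR=LW+O(\delta\mu)$, with $L=I$ and $L=X_{k+1}^T$, respectively. By (F2), the
computed solution satisfies
\[
  \bar FR=LW+O\bigl(\delta\mu(1+\norm{\bar F})\bigr).
\]
Multiplying by $R^{-1}$ and using $\norm{L}\le1$ gives
$\norm{\bar F}\le O(1)+O(\delta\mu)\norm{\bar F}$. Thus $\bar F=O(1)$ if $c_2$
is small enough, and so
\begin{equation}\label{eq:solve}
  \bar FR=LW+O(\delta\mu),\qquad \bar F=L\Qt+O(\delta\mu).
\end{equation}
For $L=I$, the first relation gives \eqref{eq:second-res}. The second reads
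$\bar Q_k=\Qt+O(\delta\mu)$, so $\bar Q_k$ may replace $\Qt$ in
\eqref{eq:congruence}, which bounds $\omega_k$. For $L=X_{k+1}^T$,
\eqref{eq:solve} shows that the last block of $\bar S_{k+1}$ is
$\Qt^TX_{k+1}+O(\delta\mu)=\bar Q_k^TX_{k+1}+O(\delta\mu)$. The remaining
blocks form $\bar Z_k$, so $\xi_k=O(\delta\mu)$.
\end{proof}

\subsection{Induction over the blocks}

\begin{theorem}[{\cite[Theorem~5]{CLMO}}]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. If $\IO_A$
has exponent $\alpha_A\le2$ on $X_1$ and $p^2\delta\kappa^3(\X)\le c$, then
Algorithm~\ref{alg} runs to completion, and
\[
  \norm{\X-\Qb\Rb}\le Cp\,\delta\norm{\X},
  \qquad
  \norm{I-\Qb^T\Qb}\le Cp\,\delta\kappa^2(\X).
\]
\end{theorem}

\begin{proof}
Put $\beta=\delta\kappa^2$, so that $\delta\le\beta$ and
$p^2\beta\kappa\le c$.

\emph{One iteration.}
Suppose that $\kappa e_{k-1}$ and $\beta$ are below a small enough absolute
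constant. Lemma~\ref{lem:first} gives $\tau=O(\kappa e_{k-1})$ and
$\mu=O(\kappa)$, so Lemma~\ref{lem:second} applies, with
$\delta\mu^2=O(\beta)$. Since $\bar S_k$, $V$, and $\bar Y_k$ are $O(1)$, the
new block column of $\Qb\Rb$ is
\[
  Q\,\fl(\bar S_k+\bar Y_k)+\bar Q_k\bar R_{kk}
  =Q\bar S_k+V+O(\delta)=X_k+O(\delta).
\]
Hence there is an absolute constant $K\ge2$ such that, whenever
$\max\{\kappa e_{k-1},\beta\}\le1/K$, iteration $k$ is completed and
\begin{equation}\label{eq:rec}
  \omega_k\le\omega_{k-1}+K(\kappa e_{k-1}^2+\beta),\qquad
  \rho_k\le\rho_{k-1}+K\delta,\qquad
  \xi_k\le K\beta .
\end{equation}

\emph{All iterations.}
Take $c\le1/(9K^2)$, so that $\beta\le1/K$. We claim that, for $k=1,\dots,p$,
\begin{equation}\label{eq:claim}
  \omega_k\le2Kk\beta,\qquad \rho_k\le Kk\delta,\qquad \xi_k\le K\beta .
\end{equation}
For $k=1$, \eqref{eq:IO} and $\kappa(X_1)\le\kappa$ give $\omega_1\le\beta$
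and $\rho_1\le\delta$, and (F1) gives $\xi_1\le\sqrt2\,\delta$. If
\eqref{eq:claim} holds for $k-1$, then $e_{k-1}\le3Kp\beta$. Consequently
\[
  \kappa e_{k-1}\le\frac1{3Kp}
  \qquad\text{and}\qquad
  \kappa e_{k-1}^2\le\beta ,
\]
so \eqref{eq:rec} applies and yields \eqref{eq:claim} for $k$. The case $k=p$
is the theorem, with $C=2K$.
\end{proof}

Since $\delta=\Oeps$, the hypothesis has the form
$\Oeps\kappa^3(\X)\le\frac12$, and the two bounds are $\Oeps\norm{\X}$ and
$\Oeps\kappa^2(\X)$, as in \cite{CLMO}. The proof also shows where the cube
comes from. Each second pass may commit an error of order $\delta\kappa^2$,
and the next first pass needs this error to be small compared with
$\smin(\X)=1/\kappa$.

\section{Summary and consequences}\label{sec:summary}

The induction above works for any method that satisfies \eqref{eq:rec} with
some local error $\beta\ge\delta$, as long as $\omega_1\le\beta$ and
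$p^2\beta\kappa$ is small. This covers the other three reorthogonalized
methods of \cite{CLMO}, which arise from Algorithm~\ref{alg} by successive
changes.
\begin{itemize}
\item \texttt{BCGSI+A-2S} computes $S_{k+1}=\Q_k^TX_{k+1}$ directly.
\item \texttt{BCGSI+A-3S} also replaces lines~\ref{ln:chol}--\ref{ln:Q} by
  $[Q_k,R_{kk}]=\IO(V_k-\Q_{k-1}Y_k)$.
\item \texttt{BCGSI+A} also normalizes between the passes. It computes
  \[
    [U_k,D_k]=\IO_1(V_k),\quad Y_k=\Q_{k-1}^TU_k,\quad
    [Q_k,D_k']=\IO_2(U_k-\Q_{k-1}Y_k),
  \]
  and sets $\R_{1:k-1,k}=S_k+Y_kD_k$ and $R_{kk}=D_k'D_k$.
\end{itemize}
Table~\ref{tab} lists the local errors, with $\alpha,\alpha_1,\alpha_2$
denoting the exponents of $\IO,\IO_1,\IO_2$. In this section, constants may
depend on these exponents.

\begin{table}[ht]
\centering
\caption{Local error $\beta$ and exponent $\theta$ in the condition
$p^2\delta\kappa^\theta\le c$.}\label{tab}
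\smallskip
\begin{tabular}{l|c|c|c|c}\hline
Method & Result in \cite{CLMO} & $\IO_A$ & $\beta$ & $\theta$\\ \hline
\texttt{BCGSI+A} & Theorem 2 & $\alpha_A=0$ & $\delta$
  & $\max\{\alpha_1,1\}$\\
\texttt{BCGSI+A-3S} & Theorem 3 & $\alpha_A\le\alpha$
  & $\delta\kappa^{\max\{\alpha,1\}}$ & $\max\{\alpha,1\}+1$\\
\texttt{BCGSI+A-2S} & Theorem 4 & $\alpha_A\le2$ & $\delta\kappa^2$ & $3$\\
\texttt{BCGSI+A-1S} & Theorem 5 & $\alpha_A\le2$ & $\delta\kappa^2$ & $3$\\
\hline
\end{tabular}
\end{table}

\begin{corollary}\label{cor:variants}
For each row of Table~\ref{tab} there are constants $c,C>0$ with the following
property. Let $\IO_A$ have an exponent $\alpha_A$ on $X_1$ as listed, and let
any other intraorthogonalization routine have its exponent on all blocks of
condition number at most $C\kappa$. If $p^2\delta\kappa^\theta\le c$, then the
method runs to completion, with relative residual at most $Cp\delta$ and LOO
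at most $Cp\beta$.
\end{corollary}

The assumption on the other routines concerns only the first two rows. In
\cite{CLMO} it is stated with $\kappa$ in place of $C\kappa$, so ours is
formally stronger. The proofs there, however, also apply it to computed blocks
whose condition numbers are bounded only by a multiple of $\kappa$.

\begin{proof}
In each row, $\delta\le\beta$, $\omega_1\le\beta$, and $p^2\beta\kappa\le c$.
It suffices to verify \eqref{eq:rec} when $\kappa e_{k-1}$ and $c$ are small.
Lemma~\ref{lem:first} applies to all the methods, and the direct product gives
$\xi_k=O(\delta)$ once $\omega_k=O(1)$. For \texttt{BCGSI+A-2S} nothing else
changes.

For the other two methods, suppose that \eqref{eq:IO} holds and
$\delta\kappa^{\max\{\alpha,1\}}(G)\le\frac12$. Then the singular values of
$\hat Q$ lie in $[\frac12,2]$, so $\hat R=O(\norm{G})$ and
$\smin(\hat R)\ge\smin(G)/4$. Therefore
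\begin{equation}\label{eq:cross}
  Q^T\hat Q=\bigl(Q^TG+O(\delta\norm{G})\bigr)\hat R^{-1}
  =O\Bigl(\frac{\norm{Q^TG}}{\smin(G)}+\delta\kappa(G)\Bigr).
\end{equation}

For \texttt{BCGSI+A-3S}, let $V$ be any block with $\tau\le\frac12$ and
$\delta\mu^{\max\{\alpha,1\}}$ small, scaled as in Lemma~\ref{lem:second}. By
\eqref{eq:in-Q}, the routine $\IO$ receives $G=W+O(\delta\mu)$. Since
$\smin(W)\ge1-\sqrt2/2$, we have $\smin(G)\ge\frac14$ and $\kappa(G)=O(\mu)$.
Moreover, $Q^TG=EY+O(\delta\mu)$ by \eqref{eq:identities}. Now \eqref{eq:IO}
gives \eqref{eq:second-res}, and with \eqref{eq:cross} it gives
\begin{equation}\label{eq:three}
\begin{split}
  \omega_k&\le\omega_{k-1}+2\norm{Q^T\bar Q_k}+\norm{I-\bar Q_k^T\bar Q_k}\\
  &\le\omega_{k-1}
     +O\bigl(\tau\omega_{k-1}+\delta\mu^{\max\{\alpha,1\}}\bigr).
\end{split}
\end{equation}
With $\tau=O(\kappa e_{k-1})$ and $\mu=O(\kappa)$, we obtain \eqref{eq:rec} as
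before.

For \texttt{BCGSI+A}, apply \eqref{eq:cross} and the bounds preceding it to
$\IO_1$ and $G=V$, using Lemma~\ref{lem:first}. This gives
$V=\bar U_k\bar D_k+O(\delta)$, where $\bar D_k=O(1)$, the singular values of
$\bar U_k$ lie in $[\frac12,2]$, and $Q^T\bar U_k=O(\kappa e_{k-1})$. The
previous paragraph thus applies to $\IO_2$, with $\bar U_k$ in place of $V$,
$\tau=O(\kappa e_{k-1})$, and $\mu\le4$. Then \eqref{eq:three} is the first
inequality in \eqref{eq:rec} with $\beta=\delta$, and \eqref{eq:second-res}
becomes $\bar U_k=Q\bar Y_k+\bar Q_k\bar D_k'+O(\delta)$. All factors here are
$O(1)$. Multiplying by $\bar D_k$ and adding $Q\bar S_k$ gives
\[
  X_k=Q(\bar S_k+\bar Y_k\bar D_k)+\bar Q_k\bar D_k'\bar D_k+O(\delta),
\]
so $\rho_k\le\rho_{k-1}+O(\delta)$ by (F1).
\end{proof}

Finally, since the local error depends on $\kappa(V)$ rather than on
$\kappa(\X)$, the single-column case needs no further analysis.

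\begin{corollary}[{\cite[Corollary~1]{CLMO}}]\label{cor:column}
Let $s=1$, and let every intraorthogonalization divide a vector by its norm.
There are absolute constants $c,C>0$ such that, if
$p^2\delta\kappa(\X)\le c$, then the one-, two-, and three-sync methods run to
completion, with relative residual and LOO at most $Cp\delta$.
\end{corollary}

\begin{proof}
Normalizing a vector satisfies \eqref{eq:IO} with $\alpha=0$, so
$\omega_1\le\delta$. By Lemma~\ref{lem:first}, $V$ is a nonzero vector, so
$\mu=1$. Hence \eqref{eq:second-loo} and \eqref{eq:three} give \eqref{eq:rec}
with $\beta=\delta$, and the induction is unchanged.
\end{proof}

The proof of this corollary in \cite{CLMO} bounds the norm of the twice
projected column from below by $\norm{X_k}$. That inequality fails in general:
for $X_1=(1,0)^T$ and $X_2=(1,t)^T$, the projected column has norm $|t|$. The
argument above does not use it, and confirms the corollary as stated.

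\section{Conclusions}

If the first block is factored with exponent at most two and
$\Oeps\kappa^3(\X)\le\frac12$, then the stability bounds for
\texttt{BCGSI+A-1S} follow from two facts. The first pass produces a block
that is nearly orthogonal to the basis, relative to its smallest singular
value. The second pass carries the old orthogonality error forward by the
congruence \eqref{eq:congruence} and adds an error of order $\delta$ times the
squared condition number of that block. This condition number is
$O(\kappa(\X))$ in general and equals one for a single column, which accounts
for the difference between Theorem~\ref{thm:main} and
Corollary~\ref{cor:column}. We have not tried to optimize the powers of $p$.

\end{document}
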